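\documentclass[12pt]{iopart}
\usepackage{iopams}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title[]{Limits of the minimal neural network in the supervised learning of the antiperiodic Ising and mean-field $O(n)$ transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the one-parameter network model of Kim and Kim, training tunes a magnetization threshold to the critical scale $L^{-\beta/\nu}$. We examine how far this result extends to an ordered phase with a continuous degeneracy, using step-function neurons and the classification error over a fixed temperature interval. For the square-lattice Ising model with one antiperiodic direction, we prove that the trained threshold and its error are both of order $L^{-8/15}$, in place of the critical scales $L^{-1/8}$ and $L^{-1}$. A network with three hidden neurons has an error $O(L^{-1}\ln^2L)$. For the mean-field $O(n)$ model of $N$ spins with $n\ge2$, we find the order of the smallest error among all networks with $k$ first-layer neurons and arbitrary weights. It is $N^{-1/3}$ for $k=2$, $(\ln N/N)^{1/2}$ for $k=3\le n$, and $N^{-1/2}$ for $k\ge\min(n+1,4)$. Only in the last case does the trained output have nonconstant subsequential limits in the critical window. More generally, under explicit scaling bounds on an $n$-component order parameter, $\min(n,\lfloor1/\beta\rfloor+1)+1$ neurons reading the order parameter suffice to resolve the critical window, and this number is necessary in the isotropic case.
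\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Neural networks trained to label spin configurations by their phase have become a common tool for locating phase transitions~\cite{Carleo2019,Carrasquilla2017,Nieuwenburg2017}. The dependence of their output on the system size is often read as a measurement of critical exponents~\cite{Carrasquilla2017,Chertenkov2023}. This reading presumes that the training, which is given only the phase labels, tunes the network to the scale of the critical fluctuations. It is therefore useful to know when the presumption is correct and what is learned when it is not.

The simplest setting for this question is due to Kim and Kim. They found that two hidden neurons are enough for the Ising model~\cite{Kim2018}, and they later reduced the network to a single threshold $\epsilon$ on the magnetization $|m|$~\cite{Kim2021}. From the finite-size-scaling ansatz they derived the trained value $\epsilon\sim L^{-\beta/\nu}$, which turns the output into a scaling function. Their derivation discards the temperatures outside the critical window, since in their setting the ordered phase has just two well-separated values of $m$. They left order parameters of a more complicated symmetry for future work.

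There is numerical evidence that a larger family of ordered states is harder to learn. Suchsland and Wessel observed that extended domain walls lower the accuracy of a small network and produce striped weights~\cite{Suchsland2018}, and networks for the XY model were examined in Refs.~\cite{Suchsland2018,Beach2018}. On the analytic side, the optimal predictors of unlimited capacity and Fisher-information bounds on their performance are known~\cite{Arnold2022,Arnold2023}, but these results do not involve the size of the network. We are not aware of an earlier calculation of the exponents that a narrow network learns from a continuously degenerate ordered phase.

In this paper, we show that the two-neuron result does not extend to such phases and find what replaces it. We first keep the lattice, the network and the loss of Ref.~\cite{Kim2021} and make one boundary condition antiperiodic. The trained threshold then has the exponent $8/15$ rather than $1/8$. We next consider an $n$-component order parameter that obeys stated scaling bounds. The number of neurons needed to resolve the critical window turns out to be $n+1$ for small $n$ in the isotropic case, but it never exceeds $\lfloor1/\beta\rfloor+2$, however large $n$ is. For the mean-field $O(n)$ model we prove the scaling bounds and extend the lower bound to arbitrary input weights. There the critical width is three for XY spins and four for every $n\ge3$.

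Several ingredients are borrowed. The flat magnetization distribution produced by a mobile interface is familiar from simulations~\cite{Binder1982}. Our bound on the interface uses the random-line and skeleton methods~\cite{Aizenman1982,Pfister1999}. Much finer results are known at a fixed temperature~\cite{Greenberg2005}, but we need estimates that are uniform near $T_c$. The fact that too few neurons cannot enclose a bounded region also underlies width bounds in approximation theory~\cite{Hanin2017,Johnson2019}.

Section~\ref{sec:method} defines the learning problem, and Sec.~\ref{sec:mechanism} describes the mechanism. The Ising model is treated in Sec.~\ref{sec:ising}, the general order parameter in Sec.~\ref{sec:width}, and the mean-field $O(n)$ model in Sec.~\ref{sec:mf}. Section~\ref{sec:conclusions} summarizes the results and their limits.

\section{Supervised learning with a hidden layer of given width}
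\label{sec:method}

A network of width $k$ is a function of the spin configuration $\mathbf{s}$ of the form
\begin{equation}
F(\mathbf{s})=\Phi\big(\Theta(\mathbf{w}_1\cdot\mathbf{s}-b_1),\ldots,\Theta(\mathbf{w}_k\cdot\mathbf{s}-b_k)\big),
\end{equation}
where $\Theta$ is the Heaviside function. The map $\Phi:\{0,1\}^k\to\{0,1\}$ is arbitrary, so any number of later layers is allowed. The output $F=1$ stands for the disordered phase. The model of Ref.~\cite{Kim2021} has width two and returns $F=1$ when $|m|<\epsilon$.

The data are drawn from the canonical ensemble, uniformly over a fixed interval $[T_l,T_h]$ with $0<T_l<T_c<T_h<\infty$. We write $t=T/T_c-1$. The error of a network is
\begin{equation}\label{eq:loss}
\mathcal{L}=\mathcal{L}_-+\mathcal{L}_+=\int_{T_l}^{T_c}\langle F\rangle\,\mathrm{d}T+\int_{T_c}^{T_h}\langle1-F\rangle\,\mathrm{d}T .
\end{equation}
This is the quantity minimized in Ref.~\cite{Kim2021} for Heaviside neurons. If the outputs $0$ and $1$ are replaced by $\delta$ and $1-\delta$ with a fixed $\delta<1/2$, the cross entropy is an increasing affine function of $\mathcal{L}$.

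We call a sequence of networks \emph{trained} within a given family if its error is at most a fixed multiple of the infimum over that family. Our results thus do not depend on a training algorithm. All statements concern sufficiently large systems. The positive constants $c$ and $C$ may change from line to line, but they do not depend on the system size, the temperature or the weights. We write $f\asymp g$ for $cg\le f\le Cg$.

\section{Competition between the critical window and the ordered phase}
\label{sec:mechanism}

A heuristic estimate explains the exponents that are proved below. Let $N$ be the number of spins, $\gamma$ the susceptibility exponent and $\bar\nu=2\beta+\gamma$. Above $T_c$ one has $m^2\approx t^{-\gamma}/N$, so a threshold $\epsilon$ gives $\mathcal{L}_+\approx(N\epsilon^2)^{-1/\gamma}$. If $m\approx\pm|t|^\beta$ below $T_c$, then $\mathcal{L}_-\approx\epsilon^{1/\beta}$. The two errors balance at the critical scale $\epsilon\approx N^{-\beta/\bar\nu}$.

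Suppose instead that a continuous family of ordered states joins $m$ to $-m$. A fraction $\epsilon/|t|^\beta$ of them is then misclassified. For $\beta<1$, the integral of this fraction is dominated by temperatures far from $T_c$, so $\mathcal{L}_-\approx\epsilon$ and the balance moves to
\begin{equation}\label{eq:heur}
\epsilon\approx N^{-1/(2+\gamma)}\ll N^{-\beta/\bar\nu}.
\end{equation}
With $k$ neurons one can confine $k-1$ components of the order parameter, and the fraction becomes $(\epsilon/|t|^\beta)^{k-1}$. The critical window regains control of the training when $(k-1)\beta>1$, or when all components are confined.

\section{One-free-parameter network in the presence of a domain wall}
\label{sec:ising}

\subsection{Scaling of the trained threshold}

We consider the nearest-neighbor Ising model with unit coupling on the $L\times L$ square lattice, with
\begin{equation}
s(x_1+L,x_2)=-s(x_1,x_2),\qquad s(x_1,x_2+L)=s(x_1,x_2).
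\end{equation}
Equivalently, the bonds of the torus between columns $L$ and $1$, which we call the seam, have coupling $-1$. Let $S$ be the sum of the spins in columns $1,\ldots,\ell$, and let $F_h=1$ when $|S|<h$. For $\ell=L$ this is the network of Ref.~\cite{Kim2021} with $\epsilon=h/L^2$.

\begin{theorem}\label{th:ising}
(a) Let $L^{7/8}\le\ell\le L$ and $\lambda=(\ell/L^3)^{4/15}$. Then $\min_h\mathcal{L}(F_h)\asymp\lambda$, and every trained threshold satisfies $h\asymp\lambda L^2$. In particular, for $\ell=L$,
\begin{equation}
\epsilon\asymp L^{-8/15},\qquad\mathcal{L}\asymp L^{-8/15}.
\end{equation}
(b) There is a network of width three with $\mathcal{L}\le CL^{-1}\ln^2L$.
\end{theorem}

Since $\epsilon L^{1/8}\to0$, the trained output tends to zero at every positive value of the scaling variable $|m|L^{1/8}$. Part (a) also shows that uniform input weights are no longer optimal, because a stripe of width $L^{7/8}$ has the smaller error $L^{-17/30}$.

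The proof uses the following exact results for the infinite lattice. Let $g(x)=\langle s_0s_x\rangle$, let $m_*$ be the spontaneous magnetization, and let $\chi=\sum_x[g(x)-m_*^2]$, a sum of nonnegative terms. On our temperature interval~\cite{Yang1952,Wu1976} (see also Ref.~\cite{DCM2022}),
\begin{equation}\label{eq:exact}
m_*\asymp|t|^{1/8}\quad(t<0),\qquad\chi\asymp|t|^{-7/4}\quad(t\ne0).
\end{equation}
Set $\kappa=|2/T+\ln\tanh(1/T)|\asymp|t|$, which has the same value at $T$ and at its dual temperature $T^*$. For $T>T_c$, the decay rate $-\lim_{j\to\infty}j^{-1}\ln g(jx)$ is the maximum of $u\cdot x$ over the set $\cosh u_1+\cosh u_2\le1+\cosh\kappa$~\cite{McCoy1973,Beffara2012}. This set contains the disk of radius $\kappa$, because $\cosh(a\kappa)-1\le a^2(\cosh\kappa-1)$ for $|a|\le1$. The Griffiths inequality $g(jx)\ge g(x)^j$ then gives
\begin{equation}\label{eq:decay}
g(x)\le e^{-\kappa|x|}\qquad(T>T_c).
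\end{equation}
Here $|x|$ is the Euclidean norm. The words distance and diameter will refer to the maximum norm.

We put $r=\lceil\kappa^{-1}\ln^2L\rceil$. In the next two subsections we assume $r\le10^{-4}L$, which excludes only a range $|t|\le CL^{-1}\ln^2L$. A quantity is called \emph{negligible} if it decays faster than every power of $L$, uniformly under this assumption.

\subsection{Correlations away from the wall}

\begin{lemma}\label{le:local}
(i) Let $T>T_c$. On the periodic torus, $\langle s_xs_y\rangle=g(y-x)$ up to a negligible error, where $y-x$ is the shortest displacement. The same holds on the antiperiodic torus, with a minus sign if this displacement crosses the seam.

(ii) Let $T<T_c$, and condition the periodic model on all bonds of a set $B$ being satisfied. The probability of a dual path of diameter at least $r$ that crosses only unsatisfied bonds is negligible. A random sign $\zeta$ can be coupled to the spins so that
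\begin{equation}\label{eq:var}
\Big\langle\Big(\sum_{x\in A}s_x-\zeta m_*|A|\Big)^2\Big\rangle\le2\chi|A|
\end{equation}
for every set $A$ of sites at distance at least $11r$ from $B$.
\end{lemma}

\pf We use the Fortuin--Kasteleyn representation~\cite{Grimmett2006}, with the bonds of $B$ forced to be open and $B=\emptyset$ in case (i). Call a path rare if it is an open path and $T>T_c$, or an open dual path and $T<T_c$.

Above $T_c$, the Simon--Lieb inequality~\cite{Lieb1980} and Eq.~(\ref{eq:decay}) bound the magnetization at the center of a box of radius $j$ with plus boundary spins by $8je^{-\kappa j}$. By duality and monotonicity, this also bounds the probability of a rare path from a given point to distance $j$, in either phase and for any configuration outside the box. Rare paths of diameter $r$ therefore have negligible probability. This proves the first claim of (ii), since unsatisfied bonds are closed.

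Next, take a box whose $2r$-neighborhood avoids $B$. Given the bonds outside that neighborhood, the law inside the box is within a negligible total variation distance of the infinite-volume law. Indeed, in the standard monotone coupling with the wired ($T>T_c$) or free ($T<T_c$) boundary condition, the configurations agree in the box unless a rare path crosses the surrounding annulus~\cite{Alexander1998}.

In the absence of rare paths of diameter $r$, every cluster has diameter less than $r$, except for one giant cluster when $T<T_c$. Let $E_x$ be the event that $x$ is connected to distance $r$. Up to a negligible event, $x$ belongs to the giant cluster exactly when $E_x$ occurs. Likewise, $x$ and $y$ are connected exactly when $E_x\cap E_y$ occurs or they are connected within the union of their boxes of radius $r$. The same descriptions hold in infinite volume, with an error at most $C\sum_{j\ge r}j^3e^{-\kappa j}$.

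Apply the coupling to one box of radius $8r$ if the distance between $x$ and $y$ is at most $7r$, and to the two boxes of radius $r$ otherwise. This gives $\langle s_xs_y\rangle=g(y-x)$ up to a negligible error. For $T<T_c$ it also gives $\langle\zeta s_x\rangle=m_*$ up to a negligible error, where $\zeta$ is the spin of the largest cluster. Expanding the square proves Eq.~(\ref{eq:var}).

Finally, the bond measure of the antiperiodic model is the periodic one conditioned on every open cycle crossing the seam an even number of times, and the spin of a cluster is reversed at each crossing. The condition holds when all clusters have diameter less than $r$. This proves the rest of (i). \epf

\subsection{Confinement of the wall to a narrow band}

Let $T<T_c$. The dual edges crossing the unsatisfied bonds of the antiperiodic model form an even subgraph $\eta$ of the dual torus $G$. It has weight $v^{|\eta|}$, where $v=e^{-2/T}=\tanh(1/T^*)$, and its winding numbers are $(0,1)$ modulo 2.

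At each dual vertex, we declare the north and east edges to be partners, and likewise the south and west edges. Joining partners at the vertices of degree four splits $\eta$ into disjoint simple loops. The noncontractible loops are parallel, so there is at least one, and each has winding numbers $(0,1)$ modulo 2. We call them \emph{walls}, and write $P(\Gamma)$ for the probability that a loop $\Gamma$ is a wall.

Set $W=\lceil\sqrt{rL}\rceil$, so that $W\ge100r$. A wall is \emph{narrow} if it stays within distance $W$ of a vertical dual line $x_1=z$. Let $c_i$ be the sum of the spins in column $i\in\mathbb{Z}$, with $c_{i+L}=-c_i$.

\begin{lemma}\label{le:wall}
We have $\sum_\Gamma P(\Gamma)\le2$, and the sum over the walls that are not narrow is negligible. Given a narrow wall $\Gamma$ at $z$, there is a random sequence $\zeta_i=\pm1$, changing sign exactly at $z+L\mathbb{Z}$, such that
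\begin{equation}\label{eq:cols}
\Big\langle\Big(\sum_{i\in I}(c_i-m_*L\zeta_i)\Big)^2\,\Big|\,\Gamma\Big\rangle\le2\chi L|I|
\end{equation}
for every interval $I$ of columns at distance at least $2W$ from $z+L\mathbb{Z}$.
\end{lemma}

\pf \emph{Conditional law.} Let $\bar\Gamma$ consist of the edges of $\Gamma$ and their partners. A possible wall $\Gamma$ occurs exactly when $\eta\cap\bar\Gamma=\Gamma$. Given this event, $\eta\setminus\Gamma$ is the contour set of a periodic configuration $s'$, conditioned on the bonds crossing $\bar\Gamma$ being satisfied. We have $s=s^\Gamma s'$, where $s^\Gamma$ is a fixed antiperiodic configuration whose only contour is $\Gamma$. For a narrow wall, $s^\Gamma$ is constant between successive copies of the band and changes sign across each. Equation~(\ref{eq:cols}) thus follows from Eq.~(\ref{eq:var}). By Lemma~\ref{le:local}(ii), a second wall has negligible conditional probability. The events that $\Gamma$ is the only wall are disjoint, and hence $\sum_\Gamma P(\Gamma)\le2$.

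\emph{Cost of the boundary condition.} Define $\omega_q>0$ by $\cosh\omega_q=1+\cosh\kappa-\cos q$. Let $Z_1$ and $Z_2$ be the products of $2\cosh(L\omega_q/2)$ and of $2\sinh(L\omega_q/2)$ over the odd multiples $q$ of $\pi/L$ in $[0,2\pi)$. Let $Z_3$ and $Z_4$ be the same products over the even multiples. By Kaufman's solution~\cite{Kaufman1949}, for $T<T_c$ the traces of the $L$th power of the transfer matrix over the flip-even and flip-odd states are a common multiple of $Z_1+Z_2$ and $Z_3+Z_4$.

The product of $2(\cosh\omega-\cos p)$ equals $4\sinh^2(L\omega/2)$ over the even multiples $p$, and $4\cosh^2(L\omega/2)$ over the odd ones. The symmetry between $p$ and $q$ therefore gives $Z_2=Z_3$, so that $Z_1\ge Z_2=Z_3\ge Z_4$. The ratio of the antiperiodic to the periodic partition function is
\begin{equation}\label{eq:kaufman}
\fl\frac{Z_1+Z_2-Z_3-Z_4}{Z_1+Z_2+Z_3+Z_4}\ge\frac14\Big(1-\frac{Z_4}{Z_3}\Big)\ge\frac14\Big(1-\tanh\frac{\kappa L}{2}\Big)\ge\frac{e^{-\kappa L}}{4}.
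\end{equation}
For $H\subset G$, let $Z(H)$ be the sum of $v^{|\eta|}$ over all even subgraphs of $H$. Reversing couplings cannot increase the partition function of a ferromagnet, so the trivial winding class carries at least a quarter of $Z(G)$. Therefore
\begin{equation}\label{eq:PG}
P(\Gamma)\le16e^{\kappa L}\,v^{|\Gamma|}Z(G\setminus\bar\Gamma)/Z(G).
\end{equation}

\emph{Weight of a piece of wall.} We explore a subgraph from a given vertex and first edge as follows. At each vertex reached, we inspect the edges not yet inspected, starting with the partner of the arrival edge and continuing in a fixed order, and we leave along the first occupied one. Started on $\Gamma$, this exploration traces $\Gamma$ and inspects only edges of $\bar\Gamma$ while doing so.

Suppose that the exploration is at $y$ and that $H$ is the set of uninspected edges. To a continuation $\pi$ from $y$ to $y'$ that inspects the edges $\bar\pi$, assign the weight $Q_H(\pi)=v^{|\pi|}Z(H\setminus\bar\pi)/Z(H)$. We claim that
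\begin{equation}\label{eq:piece}
\sum_\pi Q_H(\pi)\le3e^{-\kappa|y'-y|},
\end{equation}
where the sum is over continuations that stay within distance $\lfloor L/4\rfloor$ of $y$.

To see this, note that $Z(H)/Z(H\setminus\bar\pi)$ is the expectation of $\prod_{xx'\in\bar\pi}(1+vs_xs_{x'})$ in the Ising model on $H\setminus\bar\pi$ at temperature $T^*$. By the Griffiths inequality it increases with $H$. We may therefore replace $H$ by its part $H'$ in the box of radius $\lfloor L/4\rfloor+1$ around $y$, which is a subgraph of the plane lattice. Now $v^{|\pi|}Z(H'\setminus\bar\pi)$ is the weight of those subgraphs in the high-temperature expansion of $\langle s_ys_{y'}\rangle_{H'}$ on which the exploration begins with $\pi$. An exploration is at $y'$ at most three times, so the sum is at most $3\langle s_ys_{y'}\rangle_{H'}$. The Griffiths inequality and Eq.~(\ref{eq:decay}) at $T^*$ prove the claim.

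\emph{Sum over skeletons.} Lift a wall that is not narrow to a plane path from a vertex $o$ to $o'=o+(aL,bL)$, with $a$ even and $b$ odd. It contains a vertex $y$ with $|y_1-o_1|>W$. Then
\begin{equation}
|y-o|+|o'-y|\ge L+W^2/L,
\end{equation}
because the left side is at least $\sqrt{L^2+4W^2}$ if $a=0$ and at least $\sqrt5L$ otherwise. Cut the path at $y$, and also whenever it reaches distance $\lfloor L/4\rfloor$ from the previous cut. If there are $j$ pieces, at least $j-2$ of them have a displacement of at least $L/5$. There are at most $4L^{2j+2}$ choices of the starting vertex, the first edge and the cut points.

The weights $Q_H$ of the pieces telescope, and their product is at least $v^{|\Gamma|}Z(G\setminus\bar\Gamma)/Z(G)$. We sum over the pieces with Eq.~(\ref{eq:piece}), beginning with the last. By Eq.~(\ref{eq:PG}), the total of $P(\Gamma)$ over these walls is at most
\begin{equation}
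64L^2\sum_{j\ge1}(3L^2)^j\exp\left[-\kappa\max\left(\frac{W^2}{L},\frac{(j-7)L}{5}\right)\right].
\end{equation}
This is negligible, since $\kappa W^2/L\ge\ln^2L$ and $\kappa L\ge10^4\ln^2L$. \epf

\subsection{Errors on the two sides of the transition}

We now prove Theorem~\ref{th:ising}. In part (a) we have $L^{-17/30}\le\lambda\le L^{-8/15}$. Write $h=\theta\lambda L^2$ with a fixed $\theta>0$. The constants below do not depend on $\theta$.

\emph{Disordered side.} For $t\ge L^{-2/3}$ we have $r=o(\ell)$. By Lemma~\ref{le:local}(i), up to negligible errors, $\langle s_xS\rangle$ equals $\chi$ if $x$ is farther than $r$ from both sides of the stripe, and is at most $\chi$ in absolute value otherwise. For both the periodic and the antiperiodic model, this gives
\begin{equation}\label{eq:S2}
\langle S^2\rangle\asymp\chi\ell L\asymp\lambda^2L^4(\lambda/t)^{7/4}.
\end{equation}
For $\theta=1$, Chebyshev's inequality yields $\mathcal{L}_+\le C\lambda$.

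The fourth moment of $S$ is at most its periodic value~\cite{Ginibre1970}, which is at most three times the square of the periodic second moment~\cite{Lebowitz1974}. By the Paley--Zygmund inequality, $|S|\ge h$ has probability at least $c$ whenever $\langle S^2\rangle\ge2h^2$. This covers $L^{-2/3}\le t\le c\theta^{-8/7}\lambda$, and so
\begin{equation}\label{eq:Lplus}
\mathcal{L}_+\ge c\theta^{-8/7}\lambda .
\end{equation}

\emph{Ordered side, lower bound.} Let $S_j=c_{j+1}+\cdots+c_{j+\ell}$, and let $X$ be the number of $j$ modulo $L$ with $|S_j|<h$. Translation invariance gives $\langle F_h\rangle=\langle X\rangle/L$. We have $S_{j+L}=-S_j$ and $|S_{j+1}-S_j|\le2L$. Either $X=L$, or the sequence crosses the interval $(-h,h)$ within $L$ steps and $X\ge h/L-1$. Hence
\begin{equation}\label{eq:Lminus}
\mathcal{L}_-\ge c\theta\lambda .
\end{equation}

\emph{Ordered side, upper bound.} Take $\theta=1$ and $t\le-\lambda$, and put $D=\lceil2h/(m_*L)\rceil$. By Eq.~(\ref{eq:exact}),
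\begin{equation}\label{eq:scales}
\fl\lambda L\le D\le C\lambda L|t|^{-1/8}=o(\ell),\qquad\frac{W}{m_*\ell}\le\frac{CL\ln L}{\ell^{7/6}}=o(1),\qquad\frac{\chi}{m_*^2}\asymp t^{-2}.
\end{equation}
Condition on a narrow wall at $z$, and distinguish two kinds of index $j$.

Suppose first that the center of the stripe defining $S_j$ is farther than $\ell/10$ from $z+L\mathbb{Z}$. Then $|\zeta_{j+1}+\cdots+\zeta_{j+\ell}|\ge\ell/5$. Apart from at most $4W$ columns, the stripe consists of at most two intervals to which Eq.~(\ref{eq:cols}) applies. Both $WL$ and $h$ are $o(m_*\ell L)$. By Chebyshev's inequality, $|S_j|<h$ has probability at most $C/(t^2\ell L)$. These indices contribute at most $C/(t^2\ell)$ to the mean of $X$.

The remaining indices form, modulo $L$, an interval $J$ of length at most $\ell/5+1$. For $j\in J$, the increment $S_{j+D}-S_j$ is the difference of two sums of $D$ columns. These lie on opposite sides of $z$, at distance at least $0.3\ell\ge2W$ from $z+L\mathbb{Z}$. Let $\zeta$ be the sign of $\zeta_i$ just to the right of $z$. By Eq.~(\ref{eq:cols}), $\zeta(S_{j+D}-S_j)$ differs from $2m_*LD$ by a quantity of mean square at most $8\chi LD$.

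Call $j$ slow if $\zeta(S_{j+D}-S_j)<m_*LD$. This has probability at most $C/(t^2LD)$. Since $m_*LD\ge2h$, two successive visits to $(-h,h)$ within a residue class of $J$ modulo $D$ are separated by a slow step. The contribution of $J$ to $X$ is thus at most $D$ plus the number of slow indices.

Altogether $\langle X|\Gamma\rangle\le D+C/(t^2D)$. Every configuration has a wall, so Lemma~\ref{le:wall} gives
\begin{equation}
\langle F_h\rangle\le C\lambda|t|^{-1/8}+\frac{C}{t^2\lambda L^2}.
\end{equation}
Integrating over $t\le-\lambda$ and using $\lambda^3L^2\ge1$, we obtain $\mathcal{L}_-\le C\lambda$.

The minimal error is therefore at most $C\lambda$. Since $\mathcal{L}_-$ increases with $h$ and $\mathcal{L}_+$ decreases, Eqs.~(\ref{eq:Lplus}) and (\ref{eq:Lminus}) show that it is at least $c\lambda$. They also show that an error $O(\lambda)$ keeps $h/(\lambda L^2)$ away from zero and infinity. This proves (a).

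\emph{Three neurons.} Take $\ell=\lfloor L/8\rfloor$, $S'=S_{\lfloor L/2\rfloor}$ and $h=L^{15/8}$. Let $F=1$ when $S<h$, $S'<h$ and $S+S'>-h$. This triangle contains the square $|S|,|S'|<h/2$ and lies in the square $|S|,|S'|<2h$. The temperatures with $r>10^{-4}L$ contribute at most $CL^{-1}\ln^2L$ to the error. At the other temperatures above $T_c$, the bound $\langle S^2\rangle\le C\chi L^2$ gives an error probability at most $C(tL)^{-7/4}$. Below $T_c$, one of the two stripes is at distance at least $2W$ from the position of any narrow wall, and $m_*\ell L\ge4h$. Lemma~\ref{le:wall} then gives an error probability at most $C(tL)^{-2}$. Both bounds integrate to $O(1/L)$, which proves (b). \epf

The exponent $8/15$ persists if only a fixed positive fraction of the data is antiperiodic and the rest is periodic. Indeed, for $\ell=L$ and $\theta=1$, the periodic data have an error $O(\lambda)$ by Eqs.~(\ref{eq:var}) and (\ref{eq:S2}), while the antiperiodic data supply both lower bounds.

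\section{Critical width for a multicomponent order parameter}
\label{sec:width}

\subsection{Scaling bounds and the optimal error}

Let $\mathbf{m}\in\mathbb{R}^n$ be an order parameter that is linear in the spins. We say that a network \emph{reads} $\mathbf{m}$ if each $\mathbf{w}_j\cdot\mathbf{s}$ is a linear function of $\mathbf{m}$, as in the design of Ref.~\cite{Kim2021}. Given $\beta,\gamma>0$, the width of the critical window is $t_N=N^{-1/\bar\nu}$, and the expected size of $|\mathbf{m}|$ is
\begin{equation}
\rho(t)=\left\{\begin{array}{ll}
|t|^\beta,&t\le-t_N,\\
t_N^\beta,&|t|\le t_N,\\
(Nt^\gamma)^{-1/2},\quad&t\ge t_N.
\end{array}\right.
\end{equation}
We use three hypotheses, each uniform in $N$ and $t$.
\begin{itemize}
\item[(S1)] $\langle(|\mathbf{m}|/\rho)^q\rangle\le C$ for some $q>2/\gamma$.
\item[(S2)] $P(|\mathbf{m}|<c\rho)\le C(t_N/t)^2$ for $t\le-t_N$.
\item[(S3)] The law of $\mathbf{m}$ is invariant under rotations, and $P(|\mathbf{m}|\le a\rho)\to0$ as $a\to0$.
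\end{itemize}
For $k\ge2$, define
\begin{equation}\label{eq:lambda}
\fl\lambda_k=\left\{\begin{array}{ll}
N^{-(k-1)/[2+(k-1)\gamma]},\quad&k\le n\mbox{ and }(k-1)\beta<1,\\
t_N(\ln N)^{2\beta/\bar\nu},&k\le n\mbox{ and }(k-1)\beta=1,\\
t_N,&\mbox{otherwise}.
\end{array}\right.
\end{equation}
The last case occurs exactly when $k$ is at least
\begin{equation}
k_c=\min(n,\lfloor1/\beta\rfloor+1)+1,
\end{equation}
and $\lambda_k/t_N\to\infty$ for $k<k_c$.

\begin{theorem}\label{th:width}
Consider the networks of a fixed width $k\ge2$ that read $\mathbf{m}$.

(a) Under (S1) and (S2), one of them has $\mathcal{L}\le C\lambda_k$.

(b) Under (S1)--(S3) and for $k\le n$, all of them have $\mathcal{L}\ge c\lambda_k$. If $k<k_c$, every trained sequence has $\langle F\rangle\to0$ uniformly on $|t|\le Kt_N$, for each fixed $K$.
\end{theorem}

Part (a) assumes no symmetry. In particular, four neurons give an error $O(t_N)$ whenever $\beta>1/3$, for any number of components. In the proof we use the relation
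\begin{equation}\label{eq:balance}
\lambda_k\asymp\rho(\lambda_k)^{k-1}I_N\quad(k\le n),\qquad I_N=\int_{t_N}^1u^{-(k-1)\beta}\,\mathrm{d}u,
\end{equation}
which follows by substitution in each case of Eq.~(\ref{eq:lambda}).

\subsection{A simplex network}

For part (a), we may assume $k\le n+1$. Let $\Pi$ be the orthogonal projection onto a uniformly random subspace of dimension $k-1$. Set $F=1$ when $\Pi\mathbf{m}$ lies in a centered regular simplex of inradius $\epsilon=\rho(\lambda_k)$. The simplex has $k$ faces, so this network has width $k$. Its circumradius is $(k-1)\epsilon$.

An error above $T_c$ requires $|\mathbf{m}|\ge\epsilon$. By (S1), this has probability at most $C(\lambda_k/t)^{q\gamma/2}$ for $t\ge\lambda_k$. Hence $\mathcal{L}_+\le C\lambda_k$.

An error below $T_c$ requires $|\Pi\mathbf{m}|\le(k-1)\epsilon$. If $k=n+1$, then $\Pi$ is the identity, $\epsilon=t_N^\beta$, and (S2) gives $\mathcal{L}_-\le Ct_N$. If $k\le n$, a fixed unit vector has a projection shorter than $a$ with probability at most $Ca^{k-1}$. Averaged over $\Pi$, the error probability at $t\le-t_N$ is then at most
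\begin{equation}
C(t_N/t)^2+C(\epsilon/|t|^\beta)^{k-1}.
\end{equation}
Thus some $\Pi$ has $\mathcal{L}_-\le C(t_N+\epsilon^{k-1}I_N)\le C\lambda_k$. \epf

\subsection{Lower bound for all networks of the same width}

Let $2\le k\le n$. Call a measurable set $A\subset\mathbb{R}^n$ \emph{extended} if there are a subspace $V$ of dimension $n-k+1$ and a unit vector $\mathbf{e}\in V$ such that $A+\mathbf{v}\subset A$ for all $\mathbf{v}\in V$ with $\mathbf{v}\cdot\mathbf{e}\ge0$.

An intersection of $k$ half-spaces with inward normals $\mathbf{a}_1,\ldots,\mathbf{a}_k$ is extended. To see this, take $V$ orthogonal to $\mathbf{a}_1,\ldots,\mathbf{a}_{k-1}$, and take $\mathbf{e}$ along the projection of $\mathbf{a}_k$ on $V$, or arbitrarily if that projection vanishes. We write $\sigma_R$ for the uniform probability measure on the sphere of radius $R$.

\begin{lemma}\label{le:sphere}
If $A$ is extended and $\sigma_R(A)\ge\delta$, then $\sigma_{R'}(A)\ge c(R/R')^{k-1}$ for all $R'\ge4R$, where $c>0$ depends only on $\delta$ and $n$.
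\end{lemma}

\pf The projection of $\sigma_1$ on $V^\perp$ has a density, which is bounded below on the ball of radius $1/4$. By absolute continuity and scaling, the projection $A'$ of $A\cap\{|\mathbf{m}|=R\}$ on $V^\perp$ has volume at least $cR^{k-1}$. A point drawn from $\sigma_{R'}$ thus projects to some $\mathbf{y}\in A'$ with probability at least $c(R/R')^{k-1}$. Given $\mathbf{y}$, its component $\mathbf{v}$ in $V$ is uniform on a sphere of radius at least $3R$, so $\mathbf{v}\cdot\mathbf{e}\ge R$ with probability at least $c$. By the definition of $A'$, we have $\mathbf{y}+\mathbf{v}_0\in A$ for some $\mathbf{v}_0\in V$ with $|\mathbf{v}_0|\le R$. Then $(\mathbf{v}-\mathbf{v}_0)\cdot\mathbf{e}\ge0$, and hence $\mathbf{y}+\mathbf{v}\in A$. \epf

We prove Theorem~\ref{th:width}(b) in a form that will also cover arbitrary weights. Let $f(\mathbf{m})$ be the conditional probability of $F=1$ given $\mathbf{m}$. We use only that $f$ does not depend on the temperature and has the following property.
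\begin{itemize}
\item[(P)] For every $\delta>0$, there are $R_0,\delta'>0$ depending only on $\delta$, $k$ and $n$, and a union $A$ of at most $2^k$ extended sets, such that $\{f\ge\delta\}\subset A\subset\{f\ge\delta'\}$ within the ball of radius $R_0$.
\end{itemize}
If the network reads $\mathbf{m}$, then $f$ is itself the indicator of such a union.

Suppose that $\langle F\rangle\ge4\delta$ at some $t_0\in[-Kt_N,K\lambda_k]$, with $\delta$ and $K$ fixed. At this temperature $f\ge\delta$ has probability at least $3\delta$. By (S1) and (S3), we have $c\rho(t_0)\le|\mathbf{m}|\le C\rho(t_0)$ with probability at least $1-\delta$, and $C\rho(t_0)\le R_0$ for large $N$. By rotation invariance, one of the extended sets therefore has $\sigma_R$-measure at least $2^{-k}\delta$ for some $R\asymp\rho(t_0)$. Note that $R\le Ct_N^\beta$.

By (S1) and (S2), we can choose a large constant $K'$ and a small constant $t_1$ such that, for $K't_N\le-t\le t_1$,
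\begin{equation}
4R\le|\mathbf{m}|\le\min(R_0,C|t|^\beta)
\end{equation}
with probability at least $1/2$. At these temperatures, Lemma~\ref{le:sphere} and (P) give $\langle F\rangle\ge c[\rho(t_0)/|t|^\beta]^{k-1}$. Integration yields
\begin{equation}\label{eq:price}
\mathcal{L}_-\ge c\rho(t_0)^{k-1}I_N .
\end{equation}

If $\langle F\rangle<1/2$ throughout $[\lambda_k,2\lambda_k]$, then $\mathcal{L}_+\ge c\lambda_k$. Otherwise Eqs.~(\ref{eq:price}) and (\ref{eq:balance}) give $\mathcal{L}_-\ge c\lambda_k$. This proves the lower bound.

Finally, let $k<k_c$, and suppose that $\langle F\rangle\ge4\delta$ at some $|t_0|\le Kt_N$ for infinitely many $N$. Then $\rho(t_0)\ge t_N^\beta$, and Eq.~(\ref{eq:price}) gives
\begin{equation}
\mathcal{L}/\lambda_k\ge c(\lambda_k/t_N)^{(k-1)\gamma/2}\to\infty .
\end{equation}
By part (a), such a sequence is not trained. \epf

\section{Learning the mean-field $O(n)$ model with arbitrary input weights}
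\label{sec:mf}

We now remove both the hypotheses and the restriction on the weights for a microscopic model. The spins $\mathbf{s}_i$ are unit vectors in $\mathbb{R}^n$, and the Hamiltonian is $\mathcal{H}=-|\sum_i\mathbf{s}_i|^2/(2N)$, for which $T_c=1/n$. The network receives all $nN$ spin components.

\begin{theorem}\label{th:mf}
Fix $n\ge2$ and $k\ge2$. The infimum of the error over all networks of width $k$ satisfies
\begin{equation}
\inf\mathcal{L}\asymp\left\{\begin{array}{ll}
N^{-1/3},&k=2,\\
(\ln N/N)^{1/2},\quad&k=3\le n,\\
N^{-1/2},&k\ge\min(n+1,4).
\end{array}\right.
\end{equation}
For a trained sequence, let $G_N(\tau)$ be the value of $\langle F\rangle$ at $t=\tau N^{-1/2}$. In the first two cases, $G_N\to0$ locally uniformly. In the third case, every subsequence has a further subsequence that converges locally uniformly to a continuous nonconstant function.
\end{theorem}

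We first verify the scaling bounds for a general Landau free energy.

\begin{lemma}\label{le:landau}
Let $\mathbf{y}\in\mathbb{R}^n$ have a density proportional to $\exp\{-N[at|\mathbf{y}|^2+U(\mathbf{y})]\}$ with $a>0$. Suppose that $U(\mathbf{y})\asymp|\mathbf{y}|^4$ on every bounded set, and that $at|\mathbf{y}|^2+U(\mathbf{y})\ge c|\mathbf{y}|^2$ outside a fixed ball for all $t$ in the training interval. Then $\mathbf{y}$ satisfies (S1) for every $q$, (S2), and the second part of (S3), with $\beta=1/2$ and $\gamma=1$.
\end{lemma}

\pf Write the unnormalized density as $e^{-E(\mathbf{x})}$ with $\mathbf{x}=\mathbf{y}/\rho$. For $t\ge-t_N$, we have $E\le C$ on the unit ball and $E\ge c|\mathbf{x}|^2-C$ everywhere. The density of $\mathbf{x}$ is then at most $Ce^{-c|\mathbf{x}|^2}$, and it is at least $c$ on the unit ball.

For $t\le-t_N$, put $\tau=t/t_N$. On a fixed thin shell of small radius, $E\le\tau^2(-a|\mathbf{x}|^2+C|\mathbf{x}|^4)\le-2c_0\tau^2$ for some $c_0>0$. On the ball $a|\mathbf{x}|^2\le c_0$ we have $E\ge-c_0\tau^2$, so the density of $\mathbf{x}$ there is at most $Ce^{-c_0\tau^2}$. Outside a large fixed ball, $E\ge c|\mathbf{x}|^2$. These bounds give all three claims. \epf

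In particular, Theorem~\ref{th:width}(a) applies to every Landau theory with a positive definite quartic term, whatever its symmetry. For $U=|\mathbf{y}|^4$, part (b) applies as well. This theory obeys the finite-size-scaling ansatz exactly, so the ansatz alone does not imply that training produces a nontrivial scaling function.

\medskip
\noindent\emph{Proof of Theorem~\ref{th:mf}.} We use the Hubbard--Stratonovich field $\boldsymbol{\phi}$, as in Ref.~\cite{Ellis1978}. Given $\boldsymbol{\phi}$, the spins are independent, with density $e^{\boldsymbol{\phi}\cdot\mathbf{s}-\psi(\boldsymbol{\phi})}$ relative to the uniform law. The density of $\boldsymbol{\phi}$ has the form in Lemma~\ref{le:landau}, with $a=1/(2n)$ and $U=|\boldsymbol{\phi}|^2/(2n)-\psi$.

The $2j$th moment of one component of a uniform spin is $(2j-1)!!/[n(n+2)\cdots(n+2j-2)]$. For $j\ge2$ this is strictly below the Gaussian value, so $U\asymp|\boldsymbol{\phi}|^4$ on bounded sets. The bound $\psi\le|\boldsymbol{\phi}|$ gives the condition at infinity. Lemma~\ref{le:landau} thus applies to $\boldsymbol{\phi}$.

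The conditional mean $\boldsymbol{\mu}=\nabla\psi(\boldsymbol{\phi})$ of a spin is a one-to-one function of $\boldsymbol{\phi}$, parallel to it, with $|\boldsymbol{\mu}|\asymp\min(|\boldsymbol{\phi}|,1)$. It therefore satisfies (S1)--(S3). The magnetization $\mathbf{m}=\sum_i\mathbf{s}_i/N$ obeys $\langle|\mathbf{m}-\boldsymbol{\mu}|^4\rangle\le C/N^2$, so it satisfies (S1) with $q=4$ and (S2). Theorem~\ref{th:width}(a) gives the upper bounds.

For the lower bounds with $k\le n$, we verify (P) for $f(\boldsymbol{\mu})=P(F=1|\boldsymbol{\mu})$, which does not depend on the temperature. A neuron with zero weights can be replaced by one that $\Phi$ ignores, so we may normalize $\sum_i|\mathbf{w}_{ji}|^2=1$. The input of neuron $j$ is
\begin{equation}
\mathbf{a}_j\cdot\boldsymbol{\mu}+Y_j,\qquad\mathbf{a}_j=\sum_i\mathbf{w}_{ji},\qquad Y_j=\sum_i\mathbf{w}_{ji}\cdot(\mathbf{s}_i-\boldsymbol{\mu}).
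\end{equation}
Couple each spin, independently, to a uniform spin that differs from it with probability at most $C|\boldsymbol{\mu}|$. Let $Y_j^0$ be the weighted sum of these uniform spins. Both sums are centered, so $\langle(Y_j-Y_j^0)^2|\boldsymbol{\mu}\rangle\le C|\boldsymbol{\mu}|$.

The probability that $Y_j^0$ lies in a given interval of length $d\le1$ is at most $Cd^{1/3}$. If some $|\mathbf{w}_{ji}|\ge d^{1/3}$, this follows by conditioning on the other spins, because for $n\ge2$ one component of a uniform spin lies in an interval of length $u$ with probability at most $C\sqrt u$. Otherwise it follows from the Berry--Esseen theorem.

Replacing $Y_j$ by $Y_j^0$ thus changes the state of neuron $j$ with probability at most $C(d^{1/3}+|\boldsymbol{\mu}|/d^2)$. The choice $d=|\boldsymbol{\mu}|^{3/7}$ gives
\begin{equation}\label{eq:approx}
\Big|f(\boldsymbol{\mu})-\sum_{\xi\in\Phi^{-1}(1)}f_\xi(\boldsymbol{\mu})\Big|\le C|\boldsymbol{\mu}|^{1/7}.
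\end{equation}
Here $f_\xi(\boldsymbol{\mu})$, defined on all of $\mathbb{R}^n$, is the probability that the inputs $\mathbf{a}_j\cdot\boldsymbol{\mu}+Y_j^0$ produce the pattern $\xi\in\{0,1\}^k$.

The joint law of the $Y_j^0$ does not depend on $\boldsymbol{\mu}$. Choose $V$ and $\mathbf{e}$ as before for the normals $(2\xi_j-1)\mathbf{a}_j$. Then $f_\xi(\boldsymbol{\mu}+\mathbf{v})\ge f_\xi(\boldsymbol{\mu})$ whenever $\mathbf{v}\in V$ and $\mathbf{v}\cdot\mathbf{e}\ge0$, so the sets $\{f_\xi\ge2^{-k-1}\delta\}$ are extended. By Eq.~(\ref{eq:approx}), their union over $\xi\in\Phi^{-1}(1)$ satisfies (P) with $\delta'=2^{-k-2}\delta$ and a small $R_0$. The proof of Theorem~\ref{th:width}(b), with $\boldsymbol{\mu}$ in place of $\mathbf{m}$, now gives the first two lower bounds and $G_N\to0$.

For $|t|\le t_N$, the proof of Lemma~\ref{le:landau} shows that the laws of $\boldsymbol{\phi}$, and hence those of the spins, share a common component of mass $c$. The error probabilities at $t$ and $-t$ therefore sum to at least $c$. This gives $\mathcal{L}\ge cN^{-1/2}$ for every classifier.

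Finally, $G_N'(\tau)$ is $-1/(2n)$ times the covariance of $F$ and $N^{1/2}|\boldsymbol{\phi}|^2$, which is locally bounded by (S1). The Arzel\`a--Ascoli theorem provides continuous subsequential limits $G_*$. In the third case $\int|G_N-\Theta|\,\mathrm{d}\tau\le C$ over the training interval. By Fatou's lemma $G_*-\Theta$ is integrable on the real line, so $G_*$ is not constant. \epf

\section{Conclusions}
\label{sec:conclusions}

We have shown that the emergence of a finite-size-scaling function from training depends on the ordered phase as well as on the critical point. A single mobile domain wall changes the exponent learned by the one-parameter Ising network from the critical value $1/8$ to $8/15$. Under the bounds (S1)--(S3), networks reading an $n$-component order parameter resolve the critical window exactly when their width is at least $\min(n,\lfloor1/\beta\rfloor+1)+1$. In the mean-field $O(n)$ model this threshold holds without further hypotheses, for arbitrary weights and any later layers. All of these results concern step-function neurons and data spread over a fixed temperature interval.

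We have not proved (S1)--(S3) for three-dimensional models. If they hold with the numerical exponents of Refs.~\cite{Campostrini2006,Campostrini2002}, two neurons reading the XY magnetization have an error of about $L^{-0.90}$, against a window of $L^{-1.49}$. Three neurons reading the Heisenberg magnetization would have an error of about $L^{-1.25}$, against $L^{-1.41}$. For the antiperiodic Ising model, it remains open to find the best two-neuron network with unrestricted weights and to remove the logarithm from the three-neuron bound.

\end{document}
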